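\documentclass[journal,onecolumn,12pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MASK}{\mathrm{MASK}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eor}{\mathcal{E}_{\mathrm{oracle}}}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\epa}{\varepsilon_{\mathrm{path}}}

\begin{document}

\title{An Elementary Analysis of Score Mismatch in Absorbing Discrete Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete diffusion models are often asked to sample from a distribution other than the one on which they were trained. For the absorbing rate, Huang, Liang, Liang, Shroff, and Lai recently bounded the resulting KL error of $\tau$-leaping by an oracle error plus a bias due to score mismatch. Their proof rests on a continuous-time KL decomposition and on earlier theorems for the initialization and discretization errors. In this paper, we give a short proof of the entire bound, including the oracle error, from the basic properties of entropy. The proof stays on the sampling grid. It consists of a one-step likelihood comparison, a telescoping sum, and a scalar convexity inequality, and it uses no earlier convergence result. The resulting bound has explicit constants and a smaller bias term, and it needs no upper bound on the estimated score. The absorbing-rate guarantees for zero-shot conditional sampling follow as corollaries.
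\end{abstract}

\section{Introduction}

Discrete diffusion models generate a sequence by learning to undo a random corruption of its tokens \cite{austin,campbell,lou}. Under the absorbing rate, the corruption replaces tokens by a MASK symbol. The $\tau$-leaping sampler then restores many tokens in parallel, using a learned ratio of probabilities called the score.

When the target distribution differs from the training distribution, even a perfectly learned score may be the wrong one. Huang et al.\ \cite{huang} quantified the effect of this \emph{score mismatch}. Their main result \cite[Theorem~III.3]{huang} bounds the KL error of absorbing-rate $\tau$-leaping by two terms. The oracle error collects the initialization, estimation, and discretization errors, and the bias accumulates the mismatch over the sampling steps.

Much of the work behind that theorem lies in four results that its proof imports. The first is a KL decomposition for continuous-time Markov chains (CTMCs), derived from the Kolmogorov equations \cite[Theorem~1]{novel}. The others bound the initialization error, the discretization error, and the true score \cite[Theorems~1 and~2, Lemma~1]{absorb}. This route requires control of the reverse rates between grid points, where both the time and the state change. However, the sampler, the assumptions, and the conclusion all refer only to the grid. This suggests the following question:

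\emph{\textbf{Question:} Can the whole score-mismatch bound be proved directly on the sampling grid, without a continuous-time analysis?}

In this paper, we show that it can.

\subsection{Our Contributions}

Our argument compares the likelihood of one true reverse step with its likelihood under the sampler. The contributions are as follows.

\textbf{A Short and Self-Contained Proof:} We prove \cite[Theorem~III.3]{huang} together with its explicit oracle bound (Theorem~\ref{thm:main}). The KL divergence only calls for a \emph{lower} bound on the transition probabilities of the sampler, so we discard every outcome in which a coordinate jumps twice. What remains is a product of Poisson weights. Comparing it with the true step gives the score entropy, up to remainders that telescope. The only outside facts used are the chain rule, the data-processing inequality, and the elementary bounds on conditional entropy.

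\textbf{A Sharper Bias Term:} A convexity inequality passes from the target score to the training score. It removes the horizon $T$ from the prefactor of the bias and weights each transition by its true score. As a result, the worst-case bias has no factor of the vocabulary size (Corollary~\ref{cor:bounded}).

\subsection{Related Works}

We describe the closest analyses and the ideas that we take from them.

\textbf{Score-Mismatched Diffusion Models:} Score mismatch was studied for continuous models in \cite{cont} and for discrete models in \cite{huang}. The problem, the assumptions, and the form of the bound proved here are due to \cite{huang}.

\textbf{Score-Matched Absorbing Diffusion Models:} The KL guarantee for $\tau$-leaping and the initialization used below come from \cite{absorb}. Using Girsanov's theorem and martingale arguments, \cite{dhw} analyzed modified and truncated versions of $\tau$-leaping and obtained a logarithmic dependence on the vocabulary size. A total-variation analysis with such a dependence was given in \cite{sharp}. We do not claim this dependence as new.

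\textbf{Information-Theoretic Analyses of Unmasking:} The idea of charging the cost of parallel unmasking to the increments of a monotone information profile comes from \cite{licai,lavenant,chen}, and was developed further in \cite{wainwright,secchi}. Our telescoping entropy term is the counterpart of \cite[Proposition~2]{secchi}. In those works, the positions to reveal are selected independently of the model, and their values are drawn from a normalized predictor. In the sampler of \cite{huang}, an unnormalized score decides both whether and how a token is revealed. Our one-step comparison handles both decisions at once, directly in terms of the score entropy.

\textbf{Elementary Tools:} The expression of the absorbing score through clean conditional distributions is due to \cite{ou}. Coupling all noise levels through uniform reveal times is standard; see \cite{wainwright,sharp}. The entropy inequality in Step~2 of our proof is the nonnegativity of the dual total correlation \cite{han}, and the comparison of a Bernoulli law with a Poisson law follows the spirit of \cite{khj}. Each of these is derived where it is used.

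\section{Problem Setup}

This section fixes the model and the sampler, which are those of \cite{huang}. Logarithms are natural, and $H$ denotes Shannon entropy.

\subsection{Absorbing Discrete Diffusion Models}

The state space is $[S]^d$, with $\MASK\in[S]$ and clean vocabulary $V=[S]\setminus\{\MASK\}$. For a state $x$, let $m(x)$ be its number of masks, let $x^{-i}$ be $x$ without coordinate $i$, and let $x^{i\to a}$ be $x$ with coordinate $i$ set to $a$. The training distribution $q_0$ has support $V^d$.

\textbf{Forward process:} Each token is masked independently at rate one. For $y\ne x$, the rate $Q(y,x)$ thus equals $1$ if $y=x^{i\to a}$ with $x^i=\MASK$ and $a\in V$, and equals $0$ otherwise. The marginal at time $t$ is
\begin{equation}\label{eq:marg}
q_t(x)=e^{-t(d-m(x))}(1-e^{-t})^{m(x)}\,
\PP_{Z\sim q_0}\big(Z^j=x^j\text{ whenever }x^j\neq\MASK\big).
\end{equation}

\textbf{Training objective:} For $Q(y,x)=1$, the score is $s_t(y,x)=q_t(y)/q_t(x)$. The error of an estimate $\hat s_t$ is measured by the score entropy \cite{lou}, which is an average of $D(s_t,\hat s_t)$, where
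\[
D(u,v)=v-u+u\log\frac uv\ \ge 0,\qquad u\ge0,\ v>0,
\]
and $0\log0=0$.

\textbf{Sampling process:} Fix a grid $0=t_0<\dots<t_N=T-\delta$ with $0<\delta\le1$, and put $h_k=t_{k+1}-t_k$. The sampler starts from the surrogate distribution $p_0$ of \cite{absorb}: independently, each token is $\MASK$ with probability $1-e^{-T}$ and is uniform on $V$ otherwise. Given $x_{t_k}=x$, $\tau$-leaping keeps the unmasked coordinates and updates each masked coordinate by
\begin{equation}\label{eq:tau}
x^i_{t_{k+1}}=x^i+\sum_{a\in V}(a-x^i)\,n_{i,a},\qquad
n_{i,a}\sim\mathrm{Pois}\big(h_k\hat s_{T-t_k}(x^{i\to a},x)\big),
\end{equation}
with independent counts. If $\sum_a n_{i,a}\ge2$, this value may leave $[S]$. In that case we allow any rule that returns an element of $[S]$ from $x$ and the counts, such as clipping or keeping just one of the jumps. We write $p_{t_k}$ for the law of $x_{t_k}$.

\subsection{Score Mismatch}

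The target $\tilde q_0$ is an arbitrary distribution on $V^d$. Its marginals $\tilde q_t$ and scores $\tilde s_t(y,x)$ are defined as above, for $x$ in the support of $\tilde q_t$.

\begin{definition}[Score Mismatch \cite{huang}]
For $Q(y,x)=1$, let
\[
\Delta_t(y,x)=\frac{\tilde s_{T-t}(y,x)}{s_{T-t}(y,x)}-1 .
\]
\end{definition}

All errors are averaged along the target process. We abbreviate
\[
\langle f\rangle_k=\E_{x\sim\tilde q_{T-t_k}}\Big[\sum_{y\ne x}Q(y,x)f(y,x)\Big],
\]
where the scores inside $\langle\cdot\rangle_k$ are evaluated at time $T-t_k$.

\section{Guarantees for Score-Mismatched Absorbing Diffusion}

In this section, we state the main result under two assumptions.

\begin{assumption}[Score Estimation Error]\label{as:est}
$\sum_{k=0}^{N-1}h_k\langle D(s,\hat s)\rangle_k\le\esc$.
\end{assumption}

\begin{assumption}[Lower-Bounded Score Estimates]\label{as:low}
For some $M\ge1$, we have $\hat s_{T-t_k}(y,x)\ge M^{-1}$ whenever $k<N$ and $Q(y,x)=1$.
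\end{assumption}

Assumption~\ref{as:est} is \cite[Assumption~III.1]{huang}. Assumption~\ref{as:low} is the lower half of \cite[Assumption~III.2]{huang}, which also requires $\hat s\le M$.

\subsection{Convergence of $\tau$-leaping}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:est} and~\ref{as:low} hold, and that $h_k\le c\min\{1,T-t_k\}$ with $0<c\le1$. Then the $\tau$-leaping sampler satisfies
\begin{align}
\KL(\tilde q_\delta\|p_{T-\delta})
&\le\Eor+2\Big(2+\log\frac M\delta\Big)\sum_{k=0}^{N-1}h_k\big\langle|\tilde s-s|\big\rangle_k\label{eq:main1}\\
&\le\Eor+2\Big(2+\log\frac M\delta\Big)\sum_{k=0}^{N-1}\frac{h_k}{T-t_k}\big\langle|\Delta_{t_k}|\big\rangle_k,\label{eq:main2}
\end{align}
where
\[
\Eor=de^{-T}\log S+4\esc+cd\,(2+\log S).
\]
If $h_k=c\min\{1,T-t_k\}$ for all $k$, then $c\le(T+\log\delta^{-1})/N$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~III.3]{huang}. That result has the same sum as \eqref{eq:main2}, with a prefactor of order $1+T+\log(M/\delta)$. Its explicit oracle bound, taken from \cite{absorb} for small $c$ and $\delta$, is of order
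\begin{equation}\label{eq:old}
de^{-T}+\esc+d\Big(1+T+\log\frac M\delta\Big)\frac{(T+\log\delta^{-1})^2}{N}.
\end{equation}
Our discretization term is at most $d(2+\log S)(T+\log\delta^{-1})/N$. The visible factors $\log S$ are not a loss, because \eqref{eq:old} suppresses the dependence on $S$, which is listed as linear in \cite[Table~1]{dhw} and \cite[Table~1]{sharp}. Appendix~\ref{app:cor} also compares the two oracle terms directly. The proof of Theorem~\ref{thm:main} is given in Appendix~\ref{app:main}.

As in \cite{huang}, the oracle term can be exchanged for that of another analysis. Our treatment of the mismatch (Lemma~\ref{lem:scalar}) is pointwise, so it applies to any bound whose estimation term is a multiple of $\sum_kh_k\langle D(\tilde s,\hat s)\rangle_k$.

\subsection{Explicit Dependence of the Bias}

The form \eqref{eq:main1} gives the following bound on the bias.

\begin{corollary}\label{cor:bounded}
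In the setting of Theorem~\ref{thm:main}, suppose that $|\Delta_{t_k}|\le L$ for all $k$, where $L\in[0,\infty]$. Then
\[
\KL(\tilde q_\delta\|p_{T-\delta})\le\Eor+2d\min\{L,2\}\Big(2+\log\frac M\delta\Big).
\]
\end{corollary}

For bounded $L$, the bias in \cite[Corollary~III.4]{huang} is of order $dS(1+T+\log(M/\delta))(T+\log\delta^{-1})$. Corollary~\ref{cor:bounded} removes the factor $S$ and the dependence on $T$, and it also holds when the mismatch is unbounded. The proof is given in Appendix~\ref{app:cor}.

\section{Guarantees for Zero-Shot Conditional Samplers}

In this section, we recover the two absorbing-rate applications in \cite{huang}. Split the coordinates into a free set $\Omega$ and a constrained set $\bar\Omega$ of size $n$. For $a\in V^{\bar\Omega}$, let $q^\Omega_{0|a}$ be the law of $x_0^\Omega$ under $q_0$ given $x_0^{\bar\Omega}=a$. Conditional SEDD \cite{lou} runs $\tau$-leaping on $\Omega$ and evaluates $\hat s$ with $\bar\Omega$ clamped to $a$. Denote its output law by $p_a$.

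For a feasible set $A\subseteq V^{\bar\Omega}$, let $v(a)=q_0(x_0^{\bar\Omega}=a\mid x_0^{\bar\Omega}\in A)$. The target marginals are then $q^\Omega_{t|A}=\sum_{a\in A}v(a)q^\Omega_{t|a}$. Let $z_a^{(j)}$ agree with $a$ on the first $j$ coordinates of $\bar\Omega$ and be masked elsewhere, and fix $t\in[\delta,T]$. Randomized Hard Clamping \cite{huang} has output law $p^{\mathrm{RHC}}=\sum_{a\in A}w(a)p_a$, where
\[
w(a)\propto\prod_{j=1}^n\hat s_t(z_a^{(j)},z_a^{(j-1)}),\qquad a\in A.
\]
With $\psi(\xi)=e^\xi-1-\xi$, the error controlled by \cite[Assumption~V.2]{huang} is
\[
\epa=\frac12\sum_{a\in A}\big(v(a)+w(a)\big)\sum_{j=1}^n\psi(\xi_j(a)),\qquad
\xi_j(a)=\log\frac{\hat s_t(z_a^{(j)},z_a^{(j-1)})}{s_t(z_a^{(j)},z_a^{(j-1)})}.
\]

\begin{corollary}\label{cor:zero}
Take the grid of Theorem~\ref{thm:main}. Suppose that, for each $a\in A$, the clamped scores satisfy Assumptions~\ref{as:est} and~\ref{as:low} with target $q^\Omega_{0|a}$. Then $\KL(q^\Omega_{\delta|a}\|p_a)\le\Eor$ for each $a\in A$, and
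\[
\KL(q^\Omega_{\delta|A}\|p^{\mathrm{RHC}})\le\Eor+\min\big\{4\sqrt{n\epa}+2\epa,\ 4(n+1)\epa\big\}.
\]
\end{corollary}

The first claim is \cite[Theorem~IV.1]{huang}. The first entry of the minimum gives \cite[Theorem~V.3]{huang}, whose proof takes $\epa\le1$. The second entry improves on it when $n\epa$ is small. The proof is given in Appendix~\ref{app:zero}.

\section{Conclusion}

We have proved the score-mismatch guarantee for absorbing-rate $\tau$-leaping by a computation on the sampling grid. The same computation supplies the oracle error, so no continuous-time convergence theory is needed. It relies on the reveal times being independent of the data, and we have not treated the uniform-rate or uniformization results of \cite{huang}. Finding an equally short argument for the uniform rate is left for future work.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

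Write $\alpha_k=e^{-(T-t_k)}$ and $K_k=\KL(\tilde q_{T-t_k}\|p_{t_k})$. Our goal is to bound $K_N$.

\medskip
\textbf{Step 1: The target on the grid.}
Let $Z\sim\tilde q_0$, and let $U_1,\dots,U_d$ be uniform on $[0,1]$, all independent. Set $X_k^i=Z^i$ if $U_i\le\alpha_k$, and $X_k^i=\MASK$ otherwise. Then $X_k\sim\tilde q_{T-t_k}$. Define
\[
\pi_i(a|x)=\PP\big(Z^i=a\ \big|\ Z^j=x^j\text{ for all }j\ne i\text{ with }x^j\ne\MASK\big),
\]
which does not depend on $x^i$. Taking a ratio in \eqref{eq:marg} gives, for $x^i=\MASK$,
\begin{equation}\label{eq:score}
\tilde s_{T-t_k}(x^{i\to a},x)=\frac{\alpha_k}{1-\alpha_k}\,\pi_i(a|x)\le\frac1{e^{T-t_k}-1}\le\frac1{T-t_k}.
\end{equation}
The same holds for $s$, with the conditional distributions of $q_0$. Equation \eqref{eq:marg} also gives $\tilde q_T(x)/p_0(x)\le(S-1)^{d-m(x)}$. Since $\E[d-m(X_0)]=de^{-T}$,
\begin{equation}\label{eq:init}
K_0\le de^{-T}\log(S-1).
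\end{equation}

\medskip
\textbf{Step 2: One step of the sampler.}
Fix $k$, and write $X=X_k$, $Y=X_{k+1}$, $h=h_k$, and
\[
\eta=e^h-1,\qquad
\beta=\alpha_{k+1}-\alpha_k=\eta\alpha_k,\qquad
\theta=\frac{\beta}{1-\alpha_k}=\frac{e^h-1}{e^{T-t_k}-1}<1 .
\]
Because $h\le c\min\{1,T-t_k\}$ and $(e^u-1)/u$ is increasing,
\begin{equation}\label{eq:small}
h\le\eta\le2h,\qquad\log(\eta/h)\le h\le c,\qquad\beta\le\theta\le\frac h{T-t_k}\le c .
\end{equation}

Let $P$ be the transition kernel of the sampler at this step. Data processing and the chain rule give $K_{k+1}\le K_k-H(Y|X)-\E\log P(Y|X)$. Since conditioning reduces entropy,
\[
H(Y|X)=\sum_iH(Y^i|X,Y^1,\dots,Y^{i-1})\ge\sum_iH(Y^i|X,Y^{-i}).
\]
Hence
\begin{equation}\label{eq:chain}
K_{k+1}-K_k\le\E\log\frac{\prod_i\PP(Y^i|X,Y^{-i})}{P(Y|X)} .
\end{equation}

For a masked coordinate $i$, abbreviate $\hat s_a=\hat s_{T-t_k}(X^{i\to a},X)$, and define $\tilde s_a$ likewise. The numerator in \eqref{eq:chain} is the product over $i$ of the target factors below, and the denominator is at least the product of the sampler factors.
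\begin{center}
\begin{tabular}{lcc}
\toprule
Coordinate $i$ & Target factor & Sampler factor\\
\midrule
already unmasked & $1$ & $1$\\
stays masked & $1-\theta$ & $e^{-h\sum_b\hat s_b}$\\
is revealed as $a$ & $\theta\,\pi_i(a|Y)$ & $h\hat s_a\,e^{-h\sum_b\hat s_b}$\\
\bottomrule
\end{tabular}
\end{center}
For the target, fixing $(X,Y^{-i})$ with $X^i=\MASK$ restricts each $U_j$ to an interval and fixes the tokens of $Z$ visible in $Y^{-i}$. Conditionally, $U_i$ is therefore uniform on $(\alpha_k,1]$ and independent of $Z^i\sim\pi_i(\cdot|Y)$. For the sampler, the two nontrivial factors are the probabilities in \eqref{eq:tau} that coordinate $i$ makes no jump, and that it makes exactly one jump, to $a$.

Let $F=\{U_i>\alpha_k\}$ be the event that $i$ is masked in $X$, and let $R=\{\alpha_k<U_i\le\alpha_{k+1}\}$ be the event that it is revealed in this step. The table gives $K_{k+1}-K_k\le\sum_i\E\ell_i$, where
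\begin{equation}\label{eq:ell}
\ell_i=\one_F\,h\sum_a\hat s_a+\one_{F\setminus R}\log(1-\theta)
+\one_R\Big[\log\frac{\tilde s_{Z^i}}{\hat s_{Z^i}}+\log\frac\eta h+\log\frac{\pi_i(Z^i|Y)}{\pi_i(Z^i|X)}\Big].
\end{equation}
To split the last logarithm we used $\theta\,\pi_i(a|X)=\eta\tilde s_a$, which is \eqref{eq:score}.

\medskip
\textbf{Step 3: Averaging and telescoping.}
Put $H_k^i=H(Z^i|X_k^{-i})=-\E\log\pi_i(Z^i|X_k)$. These numbers lie in $[0,\log S]$, and $H_{k+1}^i=H(Z^i|X^{-i},Y^{-i})\le H_k^i$. We average \eqref{eq:ell} using three facts.
\begin{enumerate}
\item[(i)] $\PP(R,\,Z^i=a\mid X)=\one_F\,\theta\,\pi_i(a|X)=\one_F\,\eta\tilde s_a$. In particular, $\beta=\PP(R)=\eta\,\E[\one_F\sum_a\tilde s_a]$.
\item[(ii)] $\PP(F\setminus R)\log(1-\theta)\le-(1-\alpha_k)(1-\theta)\theta=-\beta+\beta\theta$.
\item[(iii)] The ratio $\pi_i(Z^i|Y)/\pi_i(Z^i|X)$ does not involve $U_i$, so it is independent of $R$.
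\end{enumerate}
Together with $h\le\eta$, these give
\begin{align*}
\E\ell_i&\le\eta\,\E\Big[\one_F\sum_a\Big(\hat s_a-\tilde s_a+\tilde s_a\log\frac{\tilde s_a}{\hat s_a}\Big)\Big]
+\beta\Big(\theta+\log\frac\eta h\Big)+\beta\,(H_k^i-H_{k+1}^i)\\
&\le2h\,\E\Big[\one_F\sum_aD(\tilde s_a,\hat s_a)\Big]+2c\,(\alpha_{k+1}-\alpha_k)+c\,(H_k^i-H_{k+1}^i),
\end{align*}
where the second line uses \eqref{eq:small}. Summing over $i$ and $k$, the last two terms telescope:
\begin{equation}\label{eq:matched}
K_N\le K_0+cd\,(2+\log S)+2\sum_{k=0}^{N-1}h_k\big\langle D(\tilde s,\hat s)\big\rangle_k .
\end{equation}

\medskip
\textbf{Step 4: Changing the score.}
It remains to replace $\tilde s$ by $s$ in \eqref{eq:matched}, which takes one inequality between real numbers.

\begin{lemma}\label{lem:scalar}
Let $M\ge1\ge\delta>0$. If $0<s\le\delta^{-1}$, $0\le\tilde s\le\delta^{-1}$, and $\hat s\ge M^{-1}$, then
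\[
D(\tilde s,\hat s)\le2D(s,\hat s)+\Big(2+\log\frac M\delta\Big)|\tilde s-s| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

By \eqref{eq:score} and Assumption~\ref{as:low}, the lemma applies to every term of the sum in \eqref{eq:matched}. With \eqref{eq:init} and Assumption~\ref{as:est}, this proves \eqref{eq:main1}. Next, $|\tilde s-s|=s\,|\Delta_{t_k}|\le|\Delta_{t_k}|/(T-t_k)$ by \eqref{eq:score}, which proves \eqref{eq:main2}. Finally, if $h_k=c\min\{1,T-t_k\}$, then
\[
cN=\sum_{k=0}^{N-1}\frac{h_k}{\min\{1,T-t_k\}}\le\int_\delta^T\frac{\mathrm du}{\min\{1,u\}}\le T+\log\delta^{-1}.
\]
This proves the theorem.

\section{Proof of Corollary~\ref{cor:bounded} and Comparison of the Oracle Terms}\label{app:cor}

By \eqref{eq:score}, at a masked coordinate both $s$ and $\tilde s$ sum over $a\in V$ to $\alpha_k/(1-\alpha_k)$. The expected number of masks is $d(1-\alpha_k)$. Therefore
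\begin{equation}\label{eq:mass}
\langle s\rangle_k=\langle\tilde s\rangle_k=d\alpha_k,\qquad
\sum_kh_k\alpha_k\le\sum_k(\alpha_{k+1}-\alpha_k)\le1 .
\end{equation}
Since $|\tilde s-s|\le\min\{Ls,\ s+\tilde s\}$, the sum in \eqref{eq:main1} is at most $d\min\{L,2\}$. This proves the corollary.

We now account for the two factors $\log S$ in $\Eor$; this is needed only for the comparison with \eqref{eq:old}. First, \eqref{eq:init} is an equality when $\tilde q_0$ is a point mass, so every general bound on the initialization error carries this factor. Second, the factor in the discretization term is dominated by \eqref{eq:old} even with an absolute constant, once $T\ge3$. Indeed, \eqref{eq:shat} below gives $M^{-1}\le2D(s,\hat s)+2s$. Applying $\sum_kh_k\langle\cdot\rangle_k$ and using \eqref{eq:mass}, we get
\[
\frac{d(S-1)}M\,(T-\delta-1)\le2\esc+2d .
\]
Thus $S\le3M(1+\esc/d)$, and so $cd\log S\le cd\log(3M)+\esc$.

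\section{Proof of Corollary~\ref{cor:zero}}\label{app:zero}

By \eqref{eq:score}, clamping $\bar\Omega$ to $a$ turns the score of $q_0$ into the score of $q^\Omega_{0|a}$. Apply Theorem~\ref{thm:main} in dimension $|\Omega|\le d$, with $q^\Omega_{0|a}$ as both the training and the target distribution. The bias vanishes, which proves the first claim. Data processing and the chain rule then give
\[
\KL(q^\Omega_{\delta|A}\|p^{\mathrm{RHC}})\le\Eor+\KL(v\|w).
\]

The product of the true scores along $z_a^{(0)},\dots,z_a^{(n)}$ equals $q_t(z_a^{(n)})/q_t(z_a^{(0)})$, which is proportional to $v(a)$ by \eqref{eq:marg}. Hence $\log(w/v)-\sum_j\xi_j$ is constant on $A$. Following \cite{huang}, we cancel this constant by symmetrizing:
\[
\KL(v\|w)\le J:=\sum_a(w-v)\log\frac wv\le\sum_a|w-v|\sum_j|\xi_j| .
\]
For $\lambda>0$ and $|\xi|\ge\lambda$, we have $|\psi'(\xi)|\ge1-e^{-\lambda}\ge\lambda/(1+\lambda)$. Thus $|\xi|\le\lambda+(1+\lambda^{-1})\psi(\xi)$ for all $\xi$. A constant $\lambda$ gives $J\le2n\lambda+2(1+\lambda^{-1})\epa$, and the infimum over $\lambda$ is $4\sqrt{n\epa}+2\epa$.

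Alternatively, choose $\lambda=|w-v|/(n(w+v))$ at each $a$ with $w(a)\ne v(a)$. This gives
\[
J\le\sum_a\frac{(w-v)^2}{w+v}+2(n+1)\epa\le\frac J2+2(n+1)\epa ,
\]
because the logarithmic mean of $w(a)$ and $v(a)$ is at most their arithmetic mean. Hence $J\le4(n+1)\epa$, and the corollary follows.

\section{Proof of the Supporting Lemma}\label{app:lemma}

We prove Lemma~\ref{lem:scalar}. The function $f(u)=D(u,\hat s)$ is nonnegative and convex, with $f(0)=\hat s$ and $f'(u)=\log(u/\hat s)\le\log(M/\delta)$ on $(0,\delta^{-1}]$. If $\tilde s\ge s$, the bound on $f'$ gives $f(\tilde s)\le f(s)+(\tilde s-s)\log(M/\delta)$, as required.

Otherwise, write $\tilde s=(1-\lambda)s$ with $0<\lambda\le1$. From $0\le D(s,\hat s/2)=f(s)+s\log2-\hat s/2$, we obtain
\begin{equation}\label{eq:shat}
\hat s\le2D(s,\hat s)+2s .
\end{equation}
Convexity now gives
\[
f(\tilde s)\le(1-\lambda)f(s)+\lambda\hat s\le(1+\lambda)f(s)+2\lambda s\le2f(s)+2|\tilde s-s| ,
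\]
which proves the lemma.

\end{document}
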